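# Bandit Online Learning on Graphs at the Full-Information Rate against Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laplacian regularization defines a class of smooth randomized node classifiers. We study regret against this class when the labels are adversarial and the learner only hears whether its guess was correct. For such real-valued classes, known bandit bounds can exceed the full-information rate by a power of the horizon $T$. We remove this gap against oblivious adversaries, up to logarithmic factors and a polynomial in the number of labels $K$. In expectation, and without regard to running time, this holds for every class of randomized classifiers. For the Laplacian class with a known smoothness budget, on every connected weighted graph, it holds with high probability for a polynomial-time algorithm. We also determine the min-max regret against adaptive adversaries on every such graph, up to logarithmic factors for fixed $K\ge3$. On a star it is $T^{2/3}$ rather than $\sqrt T$. Finally, we show that the high-probability guarantee fails for general classes.

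## 1 Introduction

Online node classification commonly prefers prediction matrices $\mathbf F$ of small Laplacian energy $\mathrm{tr}(\mathbf F^\top\mathbf L\mathbf F)$. Yang *et al.* [2018] study this regularizer with full label feedback and with the one-bit feedback of [Kakade *et al.*, 2008]. Their full-information analysis allows arbitrary labels, while their bandit analysis uses the stochastic model of [Crammer and Gentile, 2013]. The two guarantees are therefore incomparable, although their bandit learner is empirically competitive with full-information learners. This raises the question of how much one-bit feedback costs when the labels, the benchmark and the regret are the same in both settings.

For deterministic classifiers, the cost is at most about $\sqrt K$ [Auer *et al.*, 2002; Daniely and Helbertal, 2013; Erez *et al.*, 2024]. Efficient bandit algorithms are known for graph labelings of small cut [Herbster *et al.*, 2021]. Other efficient methods compare the learner's mistakes with a surrogate loss [Beygelzimer *et al.*, 2017; van der Hoeven, 2020].

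Real-valued classes are harder, because their optimal full-information rates require chaining [Rakhlin *et al.*, 2015]. Chaining under partial feedback was studied in [Cesa-Bianchi *et al.*, 2017; Foster and Krishnamurthy, 2018]. For sequential entropy $\varepsilon^{-p}$, the latter work obtains the regret exponent $\max\{\frac{p+2}{p+4},\frac p{p+1}\}$, the best general bandit bound we know of. The full-information exponent is $\max\{\frac12,1-\frac1p\}$. For a Hilbert-space ball, such as the Laplacian class, these exponents are $2/3$ and $1/2$.

In this paper, we show that the gap is determined by the type of adversary.

- **Every class.** Against oblivious adversaries, the min-max expected bandit regret is at most $1+O(K^3\log^{3/2}(KT))\,\mathcal V^{\rm full}$, where $\mathcal V^{\rm full}$ is the full-information value (Theorems 1 and 2). This learner need not be efficient.
- **Every graph.** For the Laplacian class with a known budget, a polynomial-time learner is within $\tilde O(K^{3/2})$ of the full-information value with high probability, against oblivious adversaries (Theorems 4 and 5).
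- **Limits.** Against adaptive adversaries and for fixed $K\ge3$, we give bounds that match up to logarithmic factors on every graph. They can be polynomially larger. For general classes, the first result cannot hold with high probability (Theorem 6).

**Notation.** $\Delta_K$ is the probability simplex with vertices $\mathbf e_1,\dots,\mathbf e_K$. Vector inequalities and the positive part $(\cdot)_+$ are coordinatewise. $\tilde O$ hides powers of $\log(nKT/\delta)$. If adapted variables $X_t\in[0,1]$ have conditional means $\mu_t$, then each of the standard bounds

$$\sum_t X_t\le2\sum_t\mu_t+\ln\tfrac1\delta,\qquad \sum_t X_t\ge\tfrac12\sum_t\mu_t-\ln\tfrac1\delta\tag{1}$$

holds with probability at least $1-\delta$. A sum $Z$ of $k$ independent uniform signs satisfies $\mathbb E|Z|\ge\sqrt{k/2}$.

## 2 Framework of Randomized Node Classification

Let $G$ be a connected undirected graph on a set $V$ of $n\ge2$ nodes, with nonnegative weights and Laplacian $\mathbf L$. A *randomized classifier* is a map $\mathbf F:V\to\Delta_K$, which predicts $a$ at $v$ with probability $F_a(v)$. For a budget $C>0$, let

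$$\mathcal F_C=\{\mathbf F:\mathrm{tr}(\mathbf F^\top\mathbf L\mathbf F)\le C\}.$$

This class contains every deterministic labeling of cut weight at most $C/2$.

The horizon $T\ge2$ is known. At round $t$ the adversary chooses a node $x_t$ and a reward vector $\mathbf r_t\in[0,1]^K$. Nodes may repeat. The learner sees $x_t$, guesses $\hat y_t$, and observes only $r_t(\hat y_t)$. Its regret is

$$R_T(\mathbf F)=\Gamma(\mathbf F)-\sum_{t=1}^Tr_t(\hat y_t),\qquad\Gamma(\mathbf F)=\sum_{t=1}^T\langle\mathbf F(x_t),\mathbf r_t\rangle .$$

Classification is the case $\mathbf r_t=\mathbf e_{y_t}$, where $R_T$ counts excess mistakes. Our upper bounds allow general rewards, and our lower bounds use only classification.

An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary may use the earlier guesses. In either case, the min-max regret is the infimum over learners of the supremum of $\mathbb ER_T(\mathbf F)$ over adversaries and fixed $\mathbf F$ in the class.

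**Definition 1** *For $\alpha\in(0,1]$, let $\Psi(\alpha)$ be the largest size of a set $M\subseteq V$ with the following property. For every $A\subseteq M$, some $\varphi:V\to[0,\alpha]$ with $\varphi^\top\mathbf L\varphi\le C/2$ equals $\alpha$ on $A$ and $0$ on $M\setminus A$. Put*

$$\mathcal R=\sup_\alpha\ \alpha\sqrt{T\min\{T,\Psi(\alpha)\}},\qquad \mathcal A=\sup_\alpha\ \min\Big\{\alpha T,\sqrt{\alpha\Psi(\alpha)T}\Big\}.\tag{2}$$

These will be the oblivious and adaptive rates. Both are at least $\sqrt T$, since $\Psi\ge1$.

We use the following standard fact [Dörfler and Bullo, 2013]. The Schur complement of $\mathbf L$ on $M$ is the Laplacian of a connected weighted graph on $M$. The energy of a function in this graph is the least energy of an extension to $V$, and the best extension stays between the function's minimum and maximum.

**Remark.** Let $\rho$ be the effective-resistance diameter of $G$. If $|M|\ge2$, every degree in the Schur complement is at least $1/\rho$. A uniformly random $A\subseteq M$ then needs expected energy at least $\alpha^2|M|/(4\rho)$. Hence

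$$\Psi(\alpha)\le\max\{1,2\rho C/\alpha^2\},\qquad \mathcal R\le\sqrt{T\max\{1,2\rho C\}}.$$

On a unit-weight star with at least $T$ leaves and $C=1$, we also have $\Psi(\alpha)\ge\min\{T,\lfloor1/(2\alpha^2)\rfloor\}$. There $\mathcal R=\Theta(\sqrt T)$ and $\mathcal A=\Theta(T^{2/3})$.

### 2.1 Hierarchical Approximation

We replace the graph by a balanced binary tree. Linearizing a graph through a tree follows [Herbster *et al.*, 2008; Cesa-Bianchi *et al.*, 2013]. Here the tree is built from Schur complements, in order to control real-valued functions at every scale.

Start from $V_0=V$ and repeat these steps while $|V_i|\ge2$.

1. In the Schur complement on $V_i$, every node independently points to a neighbor, chosen with probability proportional to the edge weight.
2. Take a spanning forest of the undirected pointer graph, and two-color each component.
3. Let $V_{i+1}$ consist of the smaller color class of each component. Attach every other node of $V_i$ to a forest neighbor in $V_{i+1}$.

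No component is a single node, so $1\le|V_{i+1}|\le|V_i|/2$. The attachments form a rooted tree on $V$ of depth at most $\log_2n$.

List $V$ in depth-first preorder of this tree, and let $\mathcal T$ be a balanced binary tree over the list. We call its vertices *cells*. Each cell is an interval of the list, and each node lies in at most $H=\lceil\log_2n\rceil+1$ cells.

At level $i$, sort the degrees as $\deg_{(1)}\le\deg_{(2)}\le\cdots$. Let $m_i(\alpha)$ be the largest $m\le|V_i|$ with $m\alpha^2\deg_{(m)}\le C/2$, or $0$ if there is none. Define

$$\hat\Psi(\alpha)=\max\{1,\max_im_i(\alpha)\},\qquad\mathcal D=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}.$$

Write $\mathrm{osc}_c(\varphi)$ for the maximum minus the minimum of $\varphi$ on a cell $c$.

**Lemma 1** *We always have $\hat\Psi\le\Psi$. For each fixed $\mathbf F\in\mathcal F_C$, with probability at least $1-\delta$, all $a\in[K]$ and $\alpha\in\mathcal D$ satisfy*

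$$\#\{c:\mathrm{osc}_c(F_a)>2H\alpha\}\le2H^2\Big(18\hat\Psi(\alpha)+\ln\frac{KH|\mathcal D|}\delta\Big).$$

*Proof.* Fix a level and put $m=m_i(\alpha)$. For any subset $A$ of the $m$ nodes of least degree, $\alpha\mathbf 1_A$ has energy at most $m\alpha^2\deg_{(m)}\le C/2$ in the Schur complement. Extending these functions to $V$ shows $m\le\Psi(\alpha)$.

Call a pointer *steep* if $F_a$ differs by more than $\alpha$ at its ends. Let $E_v$ be the energy of $F_a$ on the Schur complement edges at $v$, so that $\sum_vE_v\le2C$. The pointer of $v$ is steep with probability at most $E_v/(\alpha^2\deg v)$. Given $V_i$, the expected number of steep pointers is therefore at most

$$m+\frac{2C}{\alpha^2\deg_{(m+1)}}\le m+4(m+1),$$

where the second term is absent if $m=|V_i|$. By Eq. (1) and a union bound, every level has at most $18\hat\Psi(\alpha)+\ln(KH|\mathcal D|/\delta)$ steep pointers, for all $a$ and $\alpha$.

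Any two nodes are joined by at most $2H$ attachments. If $\mathrm{osc}_c(F_a)>2H\alpha$, some steep attachment thus separates two nodes of $c$. The subtree below this attachment is an interval of the list, so $c$ straddles one of its two boundaries. At most $2H$ cells do so. Summing over at most $H$ levels proves the claim. □

## 3 Online Learning with One-Bit Feedback

We begin with arbitrary classes and expected regret. We then use the tree to obtain an efficient algorithm with a high-probability guarantee.

### 3.1 Random-Scale Learning

In this subsection, $\mathcal F$ is any nonempty class of maps from an instance set to $\Delta_K$.

**Definition 2** *An online bracket maps each prefix $x_1,\dots,x_t$ to a vector $\mathbf b_t\ge\mathbf0$. Let $N(\varepsilon)$ be the least number of online brackets such that, for every $\mathbf F\in\mathcal F$ and every sequence, one of them satisfies $\mathbf b_t\le\mathbf F(x_t)$ and $\|\mathbf b_t\|_1\ge1-\varepsilon$ for all $t\le T$.*

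Ordinary chaining writes $\mathbf F$ as a sum of signed increments. We write it instead as a mixture of classifiers in which complex components have small weight. The learner can then choose one scale at random and pay only for the exploration that this scale needs. The mixture resembles the decomposition of Kalikow [1990], and the single draw resembles randomized multilevel estimation [Rhee and Glynn, 2015].

**Theorem 1** *For every $J\ge1$ there is a bandit learner such that, against every oblivious adversary and for every $\mathbf F\in\mathcal F$,*

$$\mathbb ER_T(\mathbf F)\le2^{-J}T+2\sqrt{2KT}\sum_{j=1}^J2^{-j}\sqrt{\ln N(2^{-j})}.$$

*Proof.* Take a smallest bracket family at each width $2^{-j}$. For a tuple $(\mathbf b^1,\dots,\mathbf b^j)$ from the first $j$ families, define recursively $\mathbf s^0_t=\mathbf0$ and

$$\mathbf g^j_t=\frac{(\mathbf b^j_t-\mathbf s^{j-1}_t)_+}{\|(\mathbf b^j_t-\mathbf s^{j-1}_t)_+\|_1},\qquad\mathbf s^j_t=\mathbf s^{j-1}_t+2^{-j}\mathbf g^j_t .$$

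Use the uniform vector if the denominator vanishes. Then $\mathbf g^j_t\in\Delta_K$ and $\|\mathbf s^j_t\|_1=1-2^{-j}$.

Suppose the brackets are valid for $\mathbf F$ on the actual sequence. The denominator is then at least $(1-2^{-j})-(1-2^{1-j})=2^{-j}$. By induction,

$$\mathbf s^j_t\le\max\{\mathbf s^{j-1}_t,\mathbf b^j_t\}\le\mathbf F(x_t).$$

The remainder $\mathbf F(x_t)-\mathbf s^J_t$ is nonnegative with mass $2^{-J}$, so

$$\Gamma(\mathbf F)\le2^{-J}T+\sum_{j=1}^J2^{-j}\sum_t\langle\mathbf g^j_t,\mathbf r_t\rangle.\tag{3}$$

Before round one, the learner draws $j\le J$ with probability $2^{-j}$. With the remaining probability it plays arbitrarily. Given $j$, it runs Exp4 with one expert $\mathbf g^j$ for each tuple.

With $m$ experts, Exp4 has expected regret at most $\sqrt{2KT\ln m}$ [Auer *et al.*, 2002; Lattimore and Szepesvári, 2020, Theorem 18.1]. Here this is at most $\sqrt{2KT}\sum_{i\le j}\sqrt{\ln N(2^{-i})}$. The sequence does not depend on the draw, so we can average over $j$ and apply Eq. (3). Finally, use $\sum_{j\ge i}2^{-j}\le2^{1-i}$. □

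For $\ln N(\varepsilon)=\tilde O(\varepsilon^{-p})$ and fixed $K$, this gives $\tilde O(T^{\max\{1/2,\,1-1/p\}})$. The comparison with full information also holds class by class. Let $\mathcal V^{\rm full}$ and $\mathcal V^{\rm bandit}$ be the min-max classification regrets for $\mathcal F$ against oblivious adversaries, when the learner sees $y_t$ and when it sees one bit.

**Theorem 2** *For every nonempty class of randomized classifiers,*

$$\mathcal V^{\rm full}\le\mathcal V^{\rm bandit}\le1+O\big(K^3\ln^{3/2}(KT)\big)\,\mathcal V^{\rm full}.$$

*Proof.* The first inequality is immediate. For the second we adapt two arguments of [Rakhlin *et al.*, 2015].

Consider complete binary trees whose vertices carry an instance $x$ and a number $s$. Such a tree is $\alpha$-shattered in coordinate $a$ if, for every path with signs $\sigma_i$, some $\mathbf F\in\mathcal F$ has $\sigma_i(F_a(x_i)-s_i)\ge\alpha/2$ along the whole path. Let $\mathrm{fat}_a$ be the largest shattered depth, and put $D=\min\{T,\max_a\mathrm{fat}_a\}$.

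*Brackets.* Fix $a$. If $\mathrm{fat}_a\ge T$, enumerate all sequences of values $\lfloor F_a(x_t)/\alpha\rfloor$ and multiply them by $\alpha$.

Otherwise maintain a subclass, initially $\mathcal F$, and split it at round $t$ according to $k=\lfloor F_a(x_t)/\alpha\rfloor$. Two parts whose indices differ by at least two cannot both retain the shattered depth, since together they would shatter a deeper tree. So the parts that retain it have indices in some pair $\{\hat k,\hat k+1\}$ with $\hat k\ge0$.

Output $\alpha\hat k$ unless the true index $k$ lies outside this pair. In that case take $k$ as advice, output $\alpha k$, and restrict to its part. This happens at most $D$ times.

Enumerating the advice gives at most $(3T/\alpha)^D$ online predictors, one of which always lies in $[F_a(x_t)-2\alpha,F_a(x_t)]$. Combining the coordinates,

$$\ln N(2K\alpha)\le KD\ln(3T/\alpha).\tag{4}$$

*Lower bound.* Uniform labels show $\mathcal V^{\rm full}\ge0$. Suppose $D\ge1$, and take a tree of depth $D$ shattered in coordinate $a$. Draw independent uniform signs $\xi_t$. Let $y_t=a$ with probability $(1+\xi_t)/K$, and spread the remaining probability evenly over the other labels.

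Present each tree vertex for $\lfloor T/D\rfloor$ rounds, and then descend according to the sign of the sum $Z_i$ of that block's $\xi_t$, breaking ties arbitrarily. Leftover rounds have independent uniform labels.

Each label is uniform given the past, so the learner's expected reward is $T/K$. Given the signs, a classifier has expected reward

$$\frac1K+\frac{\xi_t\,(F_a(x_t)-1/K)}{K-1}$$

in a round of a block. Choose the classifier that realizes the path. Since $\mathbb E[Z_i(s_i-1/K)]=0$,

$$\mathcal V^{\rm full}\ge\frac{\alpha}{2(K-1)}\sum_{i=1}^D\mathbb E|Z_i|\ge\frac{\alpha\sqrt{DT}}{4K}.\tag{5}$$

With $\alpha=\varepsilon/(2K)$, Eqs. (4) and (5) give

$$\varepsilon\sqrt{T\ln N(\varepsilon)}\le8K^{5/2}\sqrt{\ln(6KT/\varepsilon)}\ \mathcal V^{\rm full}.$$

Apply Theorem 1 with $J=\lceil\log_2T\rceil$. □

**Discussion:** This learner may enumerate exponentially many experts. It may also have large regret on most runs, balanced by negative regret on rare runs. On a graph, both defects can be removed by drawing an independent scale in every cell.

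### 3.2 Random-Rate Learning

Let $\mathcal T$ be any rooted binary tree whose leaves are the nodes. Suppose it has $N\ge2$ cells, with at most $H$ on each root-to-leaf path. Write $c^\uparrow$ for the parent of $c$.

A *labeling* $\pi$ assigns a label to every cell. The root has a virtual parent with label $1$. The set of *switches* is $\mathrm{sw}(\pi)=\{c:\pi_c\ne\pi_{c^\uparrow}\}$, and $\Gamma(\pi)$ is the total reward of the leaf labels. Put

$$P(b\mid a)=\Big(1-\frac1N\Big)\mathbb I(a=b)+\frac1{NK}.$$

Given a score table $w(v,b)$ and rates $\boldsymbol\eta=(\eta_c)$, define from the leaves upward

$$W_c(a)=\frac1{\eta_c}\ln\sum_bP(b\mid a)e^{\eta_cZ_c(b)}.\tag{6}$$

Here $Z_c(b)=w(c,b)$ at a leaf, and otherwise $Z_c(b)$ is the sum of $W_{c'}(b)$ over the children $c'$ of $c$. The potential is $\Phi(w,\boldsymbol\eta)=W_{\rm root}(1)$.

To predict at $x$, walk from the root to $x$. When the parent of $c$ has label $a$, give $c$ label $b$ with probability

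$$P(b\mid a)\,e^{\eta_c(Z_c(b)-W_c(a))}.$$

Let $\mathbf p(x;w,\boldsymbol\eta)$ be the law of the resulting leaf label.

**Algorithm 1** RRB: Random-Rate Bandit Learning on a Tree

1. **Input:** tree $\mathcal T$, horizon $T$, base rate $\eta>0$.
2. **Initialize:** $w=0$ and all counts $n_c=0$. Draw the $U_c$ independently and uniformly from $(0,1]$. In *flat mode*, set all $U_c=1$ instead.
3. **for** $t=1,\dots,T$ **do**
   - Receive $x_t$, and increase $n_c$ by one for every $c\ni x_t$.
   - Set $\eta_c=\eta/\max\{U_c,n_c/T\}$ and $\gamma_t=\max_{c\ni x_t}\eta_c$.
   - Draw $\hat y_t$ from $\mathbf p_t=\mathbf p(x_t;w,\boldsymbol\eta)$, and observe $\ell_t(\hat y_t)=1-r_t(\hat y_t)$.
   - Subtract $\hat\ell_t(a)=\mathbb I(a=\hat y_t)\,\ell_t(a)/(p_t(a)+\gamma_t)$ from $w(x_t,a)$.

Only cells containing $x_t$ change, so a round takes $O(KH)$ arithmetic operations.

**Remark.** Eq. (6) is a dilated entropy potential [Hoda *et al.*, 2010], and $\hat\ell_t$ is the implicit exploration estimator analyzed by Neu [2015]. Rates proportional to $1/U_c$ are inspired by precision sampling [Andoni *et al.*, 2011]. Zhang [2026] uses randomized rates on time intervals to adapt to an unknown number of switches against an oblivious adversary. The main new step here is Lemma 3.

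**Lemma 2** *The potential has the following properties.*

*(i) $\Phi(0,\boldsymbol\eta)=0$, and $\Phi$ is nondecreasing in each rate.*

*(ii) For every labeling, $\Phi(w,\boldsymbol\eta)\ge\sum_vw(v,\pi_v)+\sum_c\eta_c^{-1}\ln P(\pi_c\mid\pi_{c^\uparrow})$.*

*(iii) Suppose $\eta_c\le\gamma$ for all $c\ni x$, and let $\mathbf p=\mathbf p(x;w,\boldsymbol\eta)$. Adding a vector $\mathbf z$ to $w(x,\cdot)$ increases $\Phi$ by at most $\gamma^{-1}\ln\sum_ap(a)e^{\gamma z_a}$.*

*Proof.* The quantity $\eta^{-1}\ln\mathbb Ee^{\eta X}$ is nondecreasing in both $X$ and $\eta$, which gives (i). For (ii), keep one term in each sum of Eq. (6).

For (iii), the increments along the path satisfy

$$\Delta W_c(a)=\eta_c^{-1}\ln\mathbb Ee^{\eta_c\Delta Z_c(b)}\le\gamma^{-1}\ln\mathbb Ee^{\gamma\Delta Z_c(b)},$$

where $b$ follows the prediction rule given $a$. Compose these inequalities from the leaf to the root. □

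For a classifier $\mathbf F$, let $\underline{\mathbf F}_c$ be its coordinatewise minimum on $c$, and put

$$d_c=1-\|\underline{\mathbf F}_c\|_1\le\sum_a\mathrm{osc}_c(F_a).\tag{7}$$

At the virtual parent, set $\underline{\mathbf F}=\mathbf0$ and $d=1$. Call a cell *visited* if it contains some $x_t$, and define

$$Q_q(\mathbf F)=1+\sum_{c\text{ visited}}d_c^{\,q},\qquad q\in\{1,2\}.$$

The next lemma shows that random prices for switches reduce the cost of a classifier from $Q_1$ to about $Q_2$.

**Lemma 3** *Fix a sequence and $\Lambda>0$. Let*

$$\mathrm{Opt}(U)=\max_\pi\Big\{\Gamma(\pi)-\Lambda\sum_{c\in\mathrm{sw}(\pi)}U_c\Big\}.$$

*(a) Every $\mathbf F$ satisfies $\Gamma(\mathbf F)\le\mathrm{Opt}(\mathbf1)+4\Lambda Q_1(\mathbf F)$.*

*(b) For independent uniform $U_c$, with probability at least $1-\delta$, every $\mathbf F$ satisfies*

$$\Gamma(\mathbf F)\le\mathrm{Opt}(U)+8H\Lambda Q_2(\mathbf F)+\Lambda\ln(1/\delta).$$

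*Proof.* Let $\pi^\circ$ attain $\mathrm{Opt}(\mathbf1)$, and put $S=\mathrm{sw}(\pi^\circ)$. Let $s_c$ count the switches strictly below $c$. On the rounds in $c$, let $\Gamma_c(a)$ be the reward of label $a$, and let $\Gamma^\circ_c$ be that of $\pi^\circ$. Define

$$I_c=\Big(\max_a\Gamma_c(a)-\Gamma_c^\circ+\Lambda s_c\Big)_+ .$$

*Repainting* $c$ means giving one label to $c$ and all its descendants. It removes the $s_c$ switches below $c$ and creates at most one, at $c$. Optimality of $\pi^\circ$ therefore gives $I_c\le\Lambda$.

Put $\beta_c=1$ for $c\in S$, and $\beta_c=I_c/\Lambda$ otherwise. Repainting an unvisited cell with its parent's label costs no reward. Hence $\pi^\circ$ has no switch at or below such a cell, and $\beta_c=0$ there.

Given $\mathbf F$, let $\mathbf u_c=\underline{\mathbf F}_c-\underline{\mathbf F}_{c^\uparrow}\ge\mathbf0$. Then $\mathbf F(v)=\sum_{c\ni v}\mathbf u_c$ and $\|\mathbf u_c\|_1\le d_{c^\uparrow}$. It follows that

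$$\Gamma(\mathbf F)-\Gamma(\pi^\circ)=\sum_{c,a}u_c(a)\big(\Gamma_c(a)-\Gamma_c^\circ\big)\le\sum_c\|\mathbf u_c\|_1(I_c-\Lambda s_c).$$

Telescoping over the strict ancestors of each switch gives

$$\sum_c\|\mathbf u_c\|_1s_c=\sum_{c\in S}(1-d_{c^\uparrow}).$$

Since $\mathrm{Opt}(\mathbf1)=\Gamma(\pi^\circ)-\Lambda|S|$, we obtain

$$\Gamma(\mathbf F)-\mathrm{Opt}(\mathbf1)\le\sum_cd_{c^\uparrow}\big(I_c+\Lambda\mathbb I(c\in S)\big)\le2\Lambda\sum_{c\text{ visited}}d_{c^\uparrow}\beta_c.\tag{8}$$

The tree is binary, so $\sum_{c\text{ visited}}d_{c^\uparrow}^{\,q}\le2Q_q(\mathbf F)$. This proves (a).

For (b), fix a depth and modify $\pi^\circ$ at the cells of that depth, whose subtrees are disjoint.

- If $c\in S$, keep it, and charge $\Lambda U_c$ for its switch in place of $\Lambda$.
- If $c\notin S$ and $U_c<\beta_c$, repaint it with its best label.

Charge $\Lambda$, which is at least the true price, for all other switches. Each cell of this depth gains at least $\Lambda(\beta_c-U_c)_+$. Averaging over depths,

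$$\mathrm{Opt}(U)\ge\mathrm{Opt}(\mathbf1)+\frac\Lambda H\sum_c(\beta_c-U_c)_+ .$$

The summands are independent, lie in $[0,1]$, and have means $\beta_c^2/2$. By Eq. (1), their sum is at least $\frac14\sum_c\beta_c^2-\ln(1/\delta)$ with probability at least $1-\delta$. This event does not depend on $\mathbf F$. Combine it with Eq. (8) and the inequality $2d\beta\le\beta^2/(4H)+4Hd^2$. □

**Theorem 3** *Let $\kappa=H+\ln(NKT/\delta)$.*

*(a) Against an oblivious adversary, with probability at least $1-4\delta$, RRB satisfies for all $\mathbf F$*

$$R_T(\mathbf F)\le O(\kappa^2)\Big(\frac{Q_2(\mathbf F)}\eta+\eta KT\Big).$$

*(b) Against an adaptive adversary, with probability at least $1-2\delta$, flat RRB satisfies for all $\mathbf F$ and all $\varepsilon\ge0$*

$$R_T(\mathbf F)\le\varepsilon T+O(\kappa^2)\Big(\frac{1+\sum_{c:\,d_c>\varepsilon}d_c}\eta+\eta KT\Big).$$

*Proof.* Let $L$ and $\hat L$ be the tables of cumulative true and estimated losses. Write $L(\pi)$ and $\hat L(\pi)$ for their totals under a labeling. The rates never increase, so by Lemma 2(i) their updates never increase a potential.

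*The learner's loss.* We have $\langle\mathbf p_t,\hat{\boldsymbol\ell}_t\rangle=\ell_t(\hat y_t)-\gamma_t\hat\ell_t(\hat y_t)$ and $p_t(a)\hat\ell_t(a)\le1$. Apply Lemma 2(iii), using $e^{-z}\le1-z+z^2/2$ for $z\ge0$. At the final rates,

$$\Phi(-\hat L,\boldsymbol\eta)\le-\sum_t\ell_t(\hat y_t)+\frac32\sum_t\gamma_t\hat\ell_t(\hat y_t).\tag{9}$$

Each $\gamma_t\hat\ell_t(\hat y_t)$ lies in $[0,1]$ and has conditional mean at most $K\gamma_t$. By Eq. (1), their sum is at most $2K\sum_t\gamma_t+\ln(1/\delta)$ with probability at least $1-\delta$.

*The estimation error.* For $\ell\in[0,1]$, we have $\gamma\ell/(p+\gamma)\le\ln(1+\gamma\ell/p)$. Taking expectation over $\hat y_t$ gives

$$\mathbb E_t\,e^{\gamma_t(\hat\ell_t(a)-\ell_t(a))}\le1\qquad\text{for every }a.$$

By Lemma 2(i) and (iii), the increment $X_t$ of $\Phi(\hat L-L,\boldsymbol\eta)$ therefore satisfies $\mathbb E_te^{\gamma_tX_t}\le1$. Since $\eta\le\gamma_t$, Jensen's inequality gives $\mathbb E_te^{\eta X_t}\le1$. With probability at least $1-\delta$,

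$$\Phi(\hat L-L,\boldsymbol\eta)\le\eta^{-1}\ln(1/\delta).\tag{10}$$

*Comparison with labelings.* We have $\eta_c^{-1}\le\eta^{-1}\min\{1,U_c+n_c/T\}$ and $\sum_cn_c\le HT$. Moreover, $-\ln P$ is at most $\ln(NK)$ at a switch and at most $2/N$ elsewhere. The penalty in Lemma 2(ii) is thus at most

$$\frac1\eta\Big[\ln(NK)\Big(\sum_{c\in\mathrm{sw}(\pi)}U_c+H\Big)+2\Big].$$

Apply Lemma 2(ii) to Eqs. (9) and (10), and add the results. The terms $\hat L(\pi)$ cancel. Maximizing over $\pi$, with $\Lambda=2\ln(NK)/\eta$, yields

$$\sum_tr_t(\hat y_t)\ge\mathrm{Opt}(U)-H\Lambda-\frac{4+\ln(1/\delta)}\eta-3K\sum_t\gamma_t-\frac32\ln\frac1\delta.\tag{11}$$

*Part (a).* We have $\sum_t\gamma_t\le\sum_cY_c$, where

$$Y_c=\sum_{k=1}^{n_c}\frac{\eta}{\max\{U_c,k/T\}} .$$

The final counts are fixed in advance, so the $Y_c$ are independent. They satisfy $Y_c\le\eta T(1+\ln T)$ and $\mathbb EY_c\le\eta n_c(1+\ln T)$. By Eq. (1), with probability at least $1-\delta$,

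$$\sum_t\gamma_t\le\eta T(1+\ln T)\big(2H+\ln(1/\delta)\big).$$

Now use Eq. (11) and Lemma 3(b).

*Part (b).* Here $\gamma_t=\eta$. The maximal cells with $d_c\le\varepsilon$ partition the nodes. On each of them, replace $\mathbf F$ by one of its values there. This changes $\Gamma$ by at most $\varepsilon T$, increases no $d_c$, and turns every $d_c\le\varepsilon$ into zero. Apply Eq. (11) and Lemma 3(a) to the new classifier. □

### 3.3 Online Learning on Graphs

We run RRB on the tree of Section 2.1. Let $\hat{\mathcal R}$ and $\hat{\mathcal A}$ be given by Eq. (2), with $\hat\Psi$ in place of $\Psi$ and with $\alpha$ restricted to $\mathcal D$. Both are computable from the construction, and

$$\sqrt T\le\hat{\mathcal R}\le\mathcal R,\qquad\sqrt T\le\hat{\mathcal A}\le\mathcal A.$$

**Theorem 4** *Suppose the connected weighted graph $G$, the budget $C$ and the horizon $T$ are known. The following learners use $\tilde O(n^3)$ arithmetic operations for preprocessing and $O(K\log n)$ per round.*

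*(a) Against an oblivious adversary, RRB with $\eta=\sqrt K\hat{\mathcal R}/T$ satisfies, with probability at least $1-\delta$,*

$$\max_{\mathbf F\in\mathcal F_C}R_T(\mathbf F)=\tilde O(K^{3/2}\mathcal R).$$

*(b) Against an adaptive adversary, for each fixed $\mathbf F\in\mathcal F_C$, flat RRB with $\eta=\sqrt K\hat{\mathcal A}/T$ satisfies $R_T(\mathbf F)=\tilde O(K^{3/2}\mathcal A)$ with probability at least $1-\delta$.*

*Proof.* We use Lemma 1 and Theorem 3 with $\delta/5$ in place of $\delta$.

(a) The best classifier $\mathbf F$ is determined by the sequence, so Lemma 1 applies to it. At most $HT$ cells are visited. For each $a$ and $\alpha\in\mathcal D$, the number of visited cells with $\mathrm{osc}_c(F_a)\in(2H\alpha,4H\alpha]$ is therefore $\tilde O(\min\{T,\hat\Psi(\alpha)\})$. Cells in none of these ranges have oscillation at most $2H/T$. Hence

$$\sum_{c\text{ visited}}\mathrm{osc}_c(F_a)^2=\tilde O(\hat{\mathcal R}^2/T).$$

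Eq. (7) and the Cauchy–Schwarz inequality give $Q_2(\mathbf F)=\tilde O(K^2\hat{\mathcal R}^2/T)$. Apply Theorem 3(a).

(b) Put $\varepsilon=4KH\hat{\mathcal A}/T$. If $d_c>\varepsilon$, some coordinate has oscillation at least $d_c/K$ on $c$. This oscillation lies in $(2H\alpha,4H\alpha]$ for some $\alpha\in\mathcal D$ with $\alpha T>\hat{\mathcal A}$.

For such $\alpha$, the definition of $\hat{\mathcal A}$ forces $\alpha\hat\Psi(\alpha)\le\hat{\mathcal A}^2/T$. Also $d_c\le4KH\alpha$. Summing Lemma 1 over coordinates and scales gives

$$\sum_{c:\,d_c>\varepsilon}d_c=\tilde O(K^2\hat{\mathcal A}^2/T).$$

Apply Theorem 3(b). □

**Remark.** Taking $\delta=1/T$ gives the same bounds in expectation.

## 4 Lower Bounds and Comparisons

We first show that both graph rates are optimal for fixed $K$. We then treat Lipschitz classifiers and the limits of high-probability guarantees.

### 4.1 Optimality on Every Graph

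The adaptive construction below borrows an idea of Marinov and Zimmert [2021]: move on as soon as the learner begins to learn.

**Theorem 5** *Consider classification with $\mathcal F_C$ on any connected weighted graph.*

*(a) For $K\ge2$, the min-max regret against oblivious adversaries is at least $\mathcal R/4$, even with full information.*

*(b) For $K\ge3$, the min-max bandit regret against adaptive adversaries is $\Omega(\mathcal A)$.*

*Proof.* Fix $\alpha$ and a set $M$ attaining $\Psi(\alpha)$. For each $\varphi$ in Definition 1, both $(1-\varphi,\varphi,0,\dots)$ and, when $K\ge3$, $(1-\alpha,\varphi,\alpha-\varphi,0,\dots)$ belong to $\mathcal F_C$.

(a) Take $m=\min\{T,|M|\}$ nodes of $M$, and present each for a block of $\lfloor T/m\rfloor$ rounds. All labels, including those of leftover rounds, are independent and uniform on $\{1,2\}$. The learner's expected reward is at most $T/2$.

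Let $Z_v$ be the number of labels $2$ minus the number of labels $1$ in the block of $v$. Choose $A=\{v:Z_v>0\}$. The classifier $(1-\varphi,\varphi,0,\dots)$ has expected reward

$$\frac T2+\alpha\sum_v\mathbb E(Z_v)_+\ge\frac T2+\frac{\alpha\sqrt{mT}}4.$$

(b) Let $M=\{v_1,\dots,v_m\}$ and $\Delta=\min\{1/42,\sqrt{m/(\alpha T)}\}$. Draw independent uniform signs $\sigma_i$. At $v_i$, labels $1,2,3$ have probabilities

$$\tfrac13+2\Delta,\qquad\tfrac13-\Delta+6\Delta\sigma_i,\qquad\tfrac13-\Delta-6\Delta\sigma_i .$$

Take $\mathbf F=(1-\alpha,\varphi,\alpha-\varphi,0,\dots)$ with $A=\{v_i:\sigma_i=1\}$. Its expected reward in such a round is $\frac13+2\Delta+3\alpha\Delta$.

Let $s_i$ be the posterior mean of $\sigma_i$ given the guesses and feedback so far. The adversary presents $v_i$ until $|s_i|>1/3$, and then moves to $v_{i+1}$. This order reveals nothing beyond the feedback. Once the list is exhausted, labels are uniform on $\{1,2,3\}$, and the expected regret of each further round is nonnegative.

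Before exhaustion, guessing $1$ earns $\frac13+2\Delta$ in expectation and leaves the posterior unchanged. Call any other guess a *probe*. Since $|s_i|\le1/3$, a probe earns at most $\frac13+\Delta$ in expectation.

For a probe with label $2$ or $3$, the feedback bit has conditional variance at least $5/36$. Its conditional covariance with $\sigma_i$ is at most $6\Delta$ in absolute value. The updated $s_i$ is affine in this bit, so its increment has second moment at most

$$\frac{(6\Delta)^2}{5/36}\le260\Delta^2 .$$

Other probes reveal nothing.

Let $q$ be the probability of exhaustion. Each $s_i$ is a martingale, and exhaustion implies $\sum_is_i^2\ge m/9$. The expected number of probes is therefore at least $qm/(2340\Delta^2)$. Using $m\ge\alpha T\Delta^2$,

$$\mathbb ER_T(\mathbf F)\ge\frac{qm}{2340\Delta}+3(1-q)\alpha\Delta T\ge\frac{\alpha\Delta T}{2340}.$$

This is $\Omega(\min\{\alpha T,\sqrt{\alpha mT}\})$. Some fixed choice of the signs does at least as well as the average. □

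### 4.2 Lipschitz Classifiers

**Corollary 1** *Fix $p\ge1$ and $K\ge3$. Consider randomized classifiers on $[0,1]^p$ whose coordinates are $1$-Lipschitz in the sup norm. Up to logarithmic factors, the min-max bandit regret is $T^{\max\{1/2,\,1-1/p\}}$ against oblivious adversaries and $T^{p/(p+1)}$ against adaptive adversaries. RRB and flat RRB, respectively, attain these bounds with high probability.*

*Proof.* Halve the coordinates cyclically until the cubes have side at most $1/T$. Making $\mathbf F$ constant on each final cube changes its reward by at most $K$.

At depth $j$ there are $2^j$ cells, of which at most $T$ are visited, and $d_c\le K2^{-\lfloor j/p\rfloor}$. Hence $Q_2=\tilde O(T^{\max\{0,\,1-2/p\}})$. For $\varepsilon=KT^{-1/(p+1)}$, we also have

$$\sum_{c:\,d_c>\varepsilon}d_c=\tilde O\big(T^{(p-1)/(p+1)}\big).$$

Optimizing $\eta$ in Theorem 3 gives both upper bounds.

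For the lower bounds, use a grid of spacing $\alpha$, which has at least $\alpha^{-p}$ points, and $\varphi(x)=(\alpha-\mathrm{dist}(x,A))_+$. The proof of Theorem 5 applies unchanged. Take $\alpha\in\{1,T^{-1/p}\}$ in part (a) and $\alpha=T^{-1/(p+1)}$ in part (b). □

The oblivious rate matches the full-information lower bound of Hazan and Megiddo [2007]. For $p\ge2$, the exponent of Foster and Krishnamurthy [2018] is thus optimal against adaptive adversaries, but not against oblivious ones.

| Class | Full information | Bandit, oblivious | Bandit, adaptive |
|---|---|---|---|
| $\mathcal F_C$ on a connected graph | $\mathcal R$ | $\mathcal R$ | $\mathcal A$ |
| Star with at least $T$ leaves, $C=1$ | $T^{1/2}$ | $T^{1/2}$ | $T^{2/3}$ |
| Lipschitz on $[0,1]^p$, $p\ge2$ | $T^{1-1/p}$ | $T^{1-1/p}$ | $T^{p/(p+1)}$ |

Table 1: Min-max regret up to logarithmic factors, for fixed $K\ge3$. The full-information column refers to oblivious adversaries.

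### 4.3 High Probability Fails for General Classes

The next construction is related to the stochastic model selection lower bound of [Marinov and Zimmert, 2021].

**Theorem 6** *For $K=3$ and all large $T$, there is a finite class with $\mathcal V^{\rm bandit}=O(\sqrt{T\ln T})$ and the following property. For every bandit learner, some fixed sequence forces $\max_{\mathbf F}R_T(\mathbf F)\ge T^{2/3}/20$ with probability at least $1/3$.*

*Proof.* Let the instances be $1,\dots,T$, and put $m=\lceil T^{2/3}\rceil$ and $\alpha=20m/T$. Choose a multiset $\Sigma$ of at most $(2T)^m$ strings in $\{2,3\}^T$ whose uniform element has $m$-wise independent uniform coordinates. One bit of each evaluation of a random polynomial of degree below $m$, over a binary field of size in $[T,2T)$, gives such a multiset.

The class consists of the constant $\mathbf e_1$ and the classifiers

$$\mathbf F_\sigma(t)=(1-\alpha)\mathbf e_1+\alpha\mathbf e_{\sigma_t},\qquad\sigma\in\Sigma.$$

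We have $N(\varepsilon)=1$ for $\varepsilon\ge\alpha$, and $\ln N(\varepsilon)=O(m\ln T)$ always. Since $\alpha\sqrt m=O(1)$, Theorem 1 gives the expected regret bound.

For the lower bound, let $x_t=t$. Independently set $y_t=1$ with probability $0.4$, and $y_t=\sigma_t$ otherwise. In world 0, $\sigma$ is uniform on $\{2,3\}^T$. In world 1, it is uniform on $\Sigma$.

Let $E$ be the event that at least $m$ guesses differ from $1$. Before the $m$-th such guess, the feedback depends on fewer than $m$ adaptively chosen coordinates of $\sigma$. Hence $E$ has the same probability in both worlds.

In world 0, each such guess adds to $R_T(\mathbf e_1)$ an independent term in $\{-1,0,1\}$ with mean $0.1$. By Hoeffding's inequality and a union bound over the number of terms, $E$ implies $R_T(\mathbf e_1)\ge m/20$, except with probability $o(1)$.

In world 1, $\Gamma(\mathbf F_\sigma)\ge\Gamma(\mathbf e_1)+0.1\alpha T=\Gamma(\mathbf e_1)+2m$, except with probability $o(1)$. Outside $E$, the learner earns at most $\Gamma(\mathbf e_1)+m$, so its regret is at least $m$.

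In one of the worlds, the regret is therefore at least $m/20$ with probability $1/2-o(1)$. Averaging gives a fixed sequence. □

## 5 Conclusion and Future Work

We compared bandit and full label feedback under one regret measure and adversarial labels. For fixed $K$ and up to logarithmic factors, we proved four results:

1. Against oblivious adversaries, the two feedback models have the same min-max expected regret for every class of randomized classifiers, up to an additive constant.
2. For the Laplacian class with a known budget, an efficient algorithm attains this oblivious rate with high probability on every connected weighted graph.
3. For $K\ge3$, the rate against adaptive adversaries is $\mathcal A$, which can be polynomially larger.
4. For general classes, expected and high-probability bandit regret can have different exponents.

We have not optimized the powers of $K$. It also remains open whether the efficient high-probability guarantee extends from Laplacian kernels to all kernels.
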